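# A Counting Bound on the Convergence Time of Threshold Search in HetNets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Threshold Search learns, for each of $n$ network controls, the traffic intensity at which the control stops meeting a quality of service (QoS) requirement. For i.i.d. traffic on a finite grid with smallest probability $p>0$, Ayala-Romero, Alcaraz, Zanella and Zorzi state that every strategy that makes an informative test whenever it can converges within $3n/(2p)$ stages on average. Their proof relies on a comparison with sequential exploration, which we show to be false. We replace it with a counting argument and one application of Jensen's inequality. In the same model, this proves the stated bound for $n\ge35$, and gives a bound of the form $(1+o(1))n/p$, whose leading constant is optimal. A separate argument covers $n\le2$. We do not recover the full statement: for $3\le n\le34$, our constant lies above $3/2$, although it never exceeds $2$.**

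***Index Terms*— Online learning, threshold search, convergence time, coupon collecting, heterogeneous networks.**

## I. Introduction

A heterogeneous cellular network (HetNet) can save energy by switching off small cells, provided that it knows how much traffic each configuration can carry. The BRETS algorithm of Ayala-Romero *et al.* [1] learns these limits during operation, with a mechanism called Threshold Search. At each stage it observes the traffic, tests one control, and finds out on which side of that control's threshold the traffic lies.

The main theoretical result of [1], its Lemma 1, concerns the number $T$ of stages needed to find all $n$ thresholds. The traffic is i.i.d. on a finite grid, and each value has probability at least $p>0$. The strategy is *appropriate*, meaning that it makes an informative test whenever one is available. The result states that

$$E[T]\le\frac32\,\frac np. \tag{1}$$

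The difficulty is that the controls compete for the same traffic values. A value that would complete the search for one control may be spent on another control that does not need it. Our approach is to limit this waste by counting: each value can be spent at most once on each control, and at most $2n$ values matter.

Under the above assumptions, this paper contributes the following:

- A counterexample to the step on which the proof in [1] depends. It does not contradict (1) itself.
- A short proof of (1) for $n\ge35$, with a constant that decreases to $1$ as $n\to\infty$. This range includes the $280$ controls used in the experiments of [1].
- A proof of (1) for $n\le2$, and of $E[T]<2n/p$ for every $n$.

**This falls short of a proof of (1) at full strength. For $3\le n\le34$, we neither prove nor disprove it.**

Section II reviews earlier work, and Section III sets out the model. The results are stated in Section IV and evaluated in Section V. Section VI concludes, and the appendices contain the proofs.

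## II. Related Work

The closest work is [1, Appendix A], which contains the only argument for (1) known to us. We take from it the observation that the search for a control ends once the control has been tested at the two values that bracket its threshold. That argument then compares an arbitrary appropriate strategy with a sequential one. Ours makes no comparison between strategies and uses no lemma of [1].

The time needed to collect several copies of every coupon is the subject of the double Dixie cup problem of Newman and Shepp [2]. Asymptotic results are available for unequal probabilities [3] and for a growing number of copies [4]. We need an explicit bound at finite sizes, and borrow from this literature only the embedding in Poisson processes, as developed by Holst [5].

Our two estimates for the mean of a maximum are also known. The variance estimate is due to Gumbel [6] and to Hartley and David [7]. The other combines the Donsker–Varadhan inequality with the relative entropy of a sample maximum, as in Mroueh's analysis of best-of-$n$ sampling [8]. Both are proved below in the form required.

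## III. System Description and Problem Formulation

### A. System Model

We use the model of [1, Section V], measuring traffic in units of the grid step. The traffic intensities $\lambda_0,\lambda_1,\ldots$ are i.i.d. on $\Lambda=\{0,1,\ldots,\lambda^{\max}\}$, with distribution $P$ and $p=\min_{\lambda\in\Lambda}P(\lambda)>0$.

The set of controls is $\mathcal U$, with $n=|\mathcal U|$. Control $u$ has a threshold $\theta^u\in\Lambda\setminus\{0\}$, and meets the QoS requirement exactly when the traffic is below $\theta^u$. We treat the thresholds as fixed. Our upper bounds do not depend on them, so by conditioning they also hold for random thresholds independent of the traffic.

Each control has a lower bound and an upper bound, initially $l^u=0$ and $h^u=\lambda^{\max}$. At stage $k$, the strategy observes $\lambda_k$ and tests one control $u$, with the following effect:

- If $\lambda_k<\theta^u$, then $l^u$ becomes $\max\{l^u,\lambda_k\}$.
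- If $\lambda_k\ge\theta^u$, then $h^u$ becomes $\min\{h^u,\lambda_k\}$.

Hence, at all times,

$$l^u<\theta^u\le h^u. \tag{2}$$

### B. Convergence Time

The *uncertainty region* of $u$ is $x^u=\{\lambda\in\Lambda:l^u<\lambda<h^u\}$. The convergence time $T$ is the number of stages completed when all the regions first become empty.

*Definition 1 ([1]):* A strategy is *appropriate* if, whenever $\lambda_k$ lies in some uncertainty region, it tests a control whose region contains $\lambda_k$.

The strategy may be randomized and may depend on the whole history.

## IV. Algorithm Analysis

This section first explains why a new proof is needed, and then presents the counting argument and the resulting bounds.

### A. Comparison With Sequential Exploration

The expected time until both $\theta^u-1$ and $\theta^u$ have occurred is

$$\tau^u=\frac1{P(\theta^u-1)}+\frac1{P(\theta^u)}-\frac1{P(\theta^u-1)+P(\theta^u)}, \tag{3}$$

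which is equation (24) of [1] rearranged. The proof in [1] combines $\tau^u\le3/(2p)$ with the assertion that every appropriate strategy satisfies

$$E[T]\le\sum_{u\in\mathcal U}\tau^u. \tag{4}$$

This is valid for a strategy that gives one control absolute priority until its search ends, then another, and so on. It fails in general.

*Lemma 1:* There is an instance with two controls, and an appropriate strategy for it, such that $E[T]=22.5$ and $\sum_u\tau^u=21$.

*Proof:* See Appendix A.

### B. Reduction to Counting

*Definition 2:* The *critical values* are the elements of $\mathcal C=\bigcup_{u}\{\theta^u-1,\theta^u\}$. The *load* of a traffic value is the number of uncertainty regions that contain it.

There are at most $2n$ critical values. The following lemma holds for every traffic sequence, and removes the strategy from the problem.

*Lemma 2:* Under an appropriate strategy, loads never increase, and each occurrence of a value with positive load lowers that load by one. The search is complete once all critical values have load zero. In particular, it is complete once each critical value has occurred $n$ times.

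*Proof:* See Appendix B.

### C. Bounds on the Expected Convergence Time

*Theorem 1:* In the model of Section III, let $\kappa=\ln(2n)-1+\frac1{2n}$. Every appropriate strategy satisfies the following.

(a) If $y>1$ and $n(y-1-\ln y)\ge\kappa$, then $E[T]\le yn/p$. In particular, for every $n$,

$$E[T]\le\frac{n+\sqrt{2n\kappa}+\kappa}{p}. \tag{5}$$

(b) If $n\ge35$ or $n\le2$, then $E[T]\le 3n/(2p)$.

(c) For every $n$, $E[T]<2n/p$.

*Proof:* See Appendix C.

The leading term of (5) cannot be improved. Suppose that the traffic is uniform and that all thresholds equal the same value $\theta$, with $0<\theta<\lambda^{\max}$. Every control must then be tested at $\theta$, so every strategy has $E[T]\ge n/p$.

## V. Numerical Results

Table I lists constants $y$ for which we prove $E[T]\le yn/p$. The first two entries come from Step 4 of Appendix C, the third from Theorem 1(c), and the others from Theorem 1(a).

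TABLE I
PROVED CONSTANTS FOR SELECTED NUMBERS OF CONTROLS

| $n$ | 1 | 2 | 3 | 10 | 20 | 35 | 280 |
|---|---|---|---|---|---|---|---|
| $y$ | 3/2 | 17/12 | 2 | 1.79 | 1.62 | 3/2 | 1.21 |
| Implies (1) | Yes | Yes | No | No | No | Yes | Yes |

The experiments in [1] combine 7 activation ratios, 8 blank subframe ratios and 5 range expansion biases, so $n=280$. At this size, the bound is $338.8/p$, compared with $420/p$ in (1).

## VI. Conclusion

Counting how often a traffic value can be used reduces Threshold Search to coupon collecting. For i.i.d. traffic and any appropriate strategy, this proves (1) when $n\ge35$, without the false comparison (4), and gives the optimal asymptotic constant. The bound also holds when $n\le2$.

The range $3\le n\le34$ is left open. For small $n$, counting alone loses too much: already at $n=2$, our proof of (1) also uses the fact that the uncertainty regions are intervals. Extending that argument to more controls is a possible way to close the gap.

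## Appendix A
## Proof of Lemma 1

Let $\Lambda=\{0,1,2,3\}$, with probabilities $\frac25,\frac1{10},\frac1{10},\frac25$, and let $\theta^1=1$ and $\theta^2=3$. By (3), $\tau^1=\tau^2=10+2.5-2=10.5$.

Both regions start as $\{1,2\}$. Consider the appropriate strategy that, when both regions contain the current value, tests control 2 at value 1 and control 1 at value 2.

The first value in $\{1,2\}$ arrives after 5 stages on average. By symmetry, suppose that it is 1. Control 2 is tested, which leaves $x^1=\{1,2\}$ and $x^2=\{2\}$. The next value in $\{1,2\}$ takes another 5 stages on average, and there are two equally likely cases:

1) The value is 1. Control 1 is tested and its region becomes empty. It remains to wait for a 2, which takes 10 stages on average.
2) The value is 2. Control 1 is tested, which leaves $x^1=\{1\}$ and $x^2=\{2\}$. It remains to wait for both values, which takes $5+10=15$ stages on average.

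Therefore $E[T]=5+5+\frac12(10+15)=22.5$. □

## Appendix B
## Proof of Lemma 2

Regions only shrink, so loads never increase. When a value with positive load occurs, the strategy tests a control whose region contains it, and the test removes the value from that region. Loads start at no more than $n$, so $n$ occurrences bring a load to zero.

If neither $\theta^u-1$ nor $\theta^u$ lies in $x^u$, then (2) forces $l^u=\theta^u-1$ and $h^u=\theta^u$. Hence $x^u$ is empty. □

## Appendix C
## Proof of Theorem 1

Steps 1 and 2 prove (a) and the case $n\ge35$ of (b). Step 3 proves (c), and Step 4 treats $n\le2$.

*Step 1 (Continuous time):* Let the stages take place at the points $S_1<S_2<\cdots$ of an independent Poisson process of rate $1/p$, and put $S_0=0$. The search ends at time $S_T$, and $E[S_T]=pE[T]$ by independence.

For the analysis only, mark each occurrence of $\lambda$ independently with probability $p/P(\lambda)$. The marked occurrences of the different values form independent Poisson processes of rate 1. Let $G_\lambda$ be the time of the $n$th marked occurrence of $\lambda$. These times are independent copies of a gamma variable $G$, with

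$$E[G]=\operatorname{Var}(G)=n,\qquad E[e^{aG}]=(1-a)^{-n}\quad(a<1).$$

Lemma 2 gives $S_T\le\max_{\lambda\in\mathcal C}G_\lambda$. Thus, if $M$ is the maximum of $q=2n$ independent copies of $G$,

$$pE[T]\le E[M]. \tag{6}$$

*Step 2 (Jensen's inequality):* Let $F$ be the distribution function of $G$. The density of $M$ is that of $G$ multiplied by $w=qF^{q-1}$. Since $F(M)^q$ is uniform on $(0,1)$, we have $E[\ln w(M)]=\ln q-(q-1)/q=\kappa$. For $y>1$ and $a=1-1/y$, Jensen's inequality gives

$$aE[M]-\kappa=E\left[\ln\frac{e^{aM}}{w(M)}\right]\le\ln E\left[\frac{e^{aM}}{w(M)}\right]=\ln E[e^{aG}]=n\ln y. \tag{7}$$

If $\kappa\le n(y-1-\ln y)$, it follows that $aE[M]\le n(y-1)$, that is, $E[M]\le yn$. With (6), this proves the first assertion of (a).

To obtain (5), take $s=\sqrt{2\kappa/n}$ and $y=1+s+s^2/2$. Then $\ln y\le s$, so $y-1-\ln y\ge s^2/2=\kappa/n$.

For $y=3/2$, the condition in (a) reads

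$$n\left(\tfrac12-\ln\tfrac32\right)\ge\ln(2n)-1+\tfrac1{2n}. \tag{8}$$

At $n=35$, the left side exceeds $3.30$ and the right side is below $3.27$. For $n\ge35$, the left side has slope above $0.09$ and the right side has slope below $1/35$. Hence (8) holds for all $n\ge35$.

*Step 3 (The constant 2):* Since $F(G)$ is uniform, $w(G)$ has mean 1 and variance $(q-1)^2/(2q-1)<q/2=n$. By the Cauchy–Schwarz inequality,

$$E[M]-n=E\big[(G-n)(w(G)-1)\big]<\sqrt n\,\sqrt n=n.$$

With (6), this proves (c).

*Step 4 (One or two controls):* The maximum of $r$ independent unit exponential variables has mean $H_r=1+\frac12+\cdots+\frac1r$, where $H_0=0$. For $n=1$, (6) therefore gives $pE[T]\le H_2=3/2$.

Let $n=2$, with $\theta^1\le\theta^2$. The minimum of two independent copies of $G$ has mean

$$\int_0^\infty(1+t)^2e^{-2t}\,dt=\frac54,$$

so their maximum has mean $4-5/4=11/4$. If $\theta^1=\theta^2$, there are only two critical values, and Step 1 gives $pE[T]\le11/4$.

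Otherwise, let $B=\{\theta^1,\theta^2-1\}$ and $\sigma=\min_{b\in B}G_b$. After the stage at time $\sigma$, some $b\in B$ has load zero. Since $\theta^1\le b<\theta^2$, (2) implies $h^1\le b\le l^2$. The two regions are then disjoint, and every load is at most one.

Let $R$ be the number of critical values with $G_\lambda>\sigma$. The other critical values already have load zero, so one further marked occurrence of each of these $R$ values completes the search. By the strong Markov property of the marked processes at $\sigma$,

$$pE[T]\le E[\sigma]+E[H_R]. \tag{9}$$

The times $G_\lambda$ occur in uniformly random order, and there are two cases:

1) If $\theta^2=\theta^1+1$, then $|B|=1$ and $|\mathcal C|=3$. Here $E[\sigma]=2$, and $R$ is uniform on $\{0,1,2\}$. The right side of (9) is
$$2+\tfrac13\left(0+1+\tfrac32\right)=\tfrac{17}6.$$

2) If $\theta^2\ge\theta^1+2$, then $|B|=2$ and $|\mathcal C|=4$. Here $E[\sigma]=5/4$, and $R$ equals $3,2,1$ with probabilities $\frac12,\frac13,\frac16$. The right side of (9) is
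$$\tfrac54+\tfrac12\cdot\tfrac{11}6+\tfrac13\cdot\tfrac32+\tfrac16=\tfrac{17}6.$$

Thus $pE[T]\le17/6<3$ whenever $n=2$, which completes (b). □

## References

[1] J. A. Ayala-Romero, J. J. Alcaraz, A. Zanella, and M. Zorzi, "Online learning for energy saving and interference coordination in HetNets," *IEEE J. Sel. Areas Commun.*, 2019, doi: 10.1109/JSAC.2019.2904362.

[2] D. J. Newman and L. Shepp, "The double Dixie cup problem," *Amer. Math. Monthly*, vol. 67, no. 1, pp. 58–61, 1960.

[3] A. V. Doumas and V. G. Papanicolaou, "The coupon collector's problem revisited: Generalizing the double Dixie cup problem of Newman and Shepp," *ESAIM Probab. Stat.*, vol. 20, pp. 367–399, 2016.

[4] C. D. Long, "Terminal defects, growing multiplicity, and variance extremality in the double Dixie cup problem," arXiv:2604.25108, 2026.

[5] L. Holst, "On birthday, collectors', occupancy and other classical urn problems," *Int. Stat. Rev.*, vol. 54, no. 1, pp. 15–27, 1986.

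[6] E. J. Gumbel, "The maxima of the mean largest value and of the range," *Ann. Math. Statist.*, vol. 25, no. 1, pp. 76–84, 1954.

[7] H. O. Hartley and H. A. David, "Universal bounds for mean range and extreme observation," *Ann. Math. Statist.*, vol. 25, no. 1, pp. 85–99, 1954.

[8] Y. Mroueh, "Information theoretic guarantees for policy alignment in large language models," arXiv:2406.05883, 2024.
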